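# Near-Optimal Scheduling of Uninterrupted Electric Vehicle Charging on Radial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—An electric vehicle (EV) that follows a fixed charging curve without interruption can choose only its starting time. Published guarantees for choosing these times either require many EVs to share the same equipment, or lose a factor of at least 2. We consider the problem of minimizing the quadratic resistive loss on a radial distribution network of arbitrary size and depth. We assume that the non-EV demand is nonnegative, that each EV has an interval of possible starting times, and that the charging curves have comparable rates and bounded total variation. The curves may taper and may differ between EVs.

We give a randomized polynomial-time approximation scheme for this problem. For every fixed $\epsilon>0$, it finds with high probability a schedule within a factor $1+\epsilon$ of the optimum, in time polynomial in the numbers of EVs, buses and time slots. Groups of electrically close EVs respond to prices, and each group samples its response from a linear program that keeps track of charging sessions only in expectation. We also show that on meshed networks some fixed accuracy is NP-hard to achieve.

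**Index Terms**—approximation scheme, discrete optimization, stochastic algorithm, radial network, electric vehicle charging.

## Notation

| Symbol | Meaning |
|---|---|
| $n$ | EV index, $n=1,\dots,N$ |
| $t$ | time slot index, $t=1,\dots,T$, with $T\ge2$ |
| $H$ | $\lceil\log_2T\rceil+1$ |
| $x_n$ | bus of EV $n$ |
| $\mathrm{sub}(x)$ | bus $x$ together with its descendants |
| $D_x$ | non-EV demand profile at bus $x$ |
| $\phi_n,\ \ell_n,\ W_n$ | charging curve, charging length and possible starts of EV $n$ |
| $r_n,\ I_n$ | charging profile and charging interval of EV $n$ |
| $\ell(A)$ | $\sum_{n\in A}\ell_n$ |
| $3I$ | the interval $I$ extended by its own length on each side |
| $\langle f,g\rangle,\ \lVert f\rVert$ | Euclidean inner product and norm of profiles |

## I. Introduction

Electric vehicles (EVs) are large loads connected at the ends of the distribution network. Their charging heats lines and transformers, and reducing the resulting losses is a standard goal of coordinated charging [3], [4]. Gan, Topcu and Low [1], [2] observed that charging often can be neither modulated nor interrupted, so that the scheduling problem is discrete. For a single transformer, they gave a stochastic protocol whose equilibria have a sub-optimality gap of at most $2\sum_n\|r_n\|^2$.

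This gap is relatively small when many EVs charge simultaneously behind the transformer. A distribution network, however, grows by adding lines and transformers, many of which serve only a few EVs. A bound of this form can then remain a constant fraction of the total loss, however large the fleet. It is therefore natural to ask whether the discrete problem can be solved to any prescribed accuracy on every radial network.

Earlier guarantees are of two kinds. Those of the first kind compare a schedule with a convex relaxation, and become accurate when many agents contribute to the same aggregate [1], [2], [6], [7]. Those of the second kind hold in the worst case. Reference [8] shows that the single-transformer problem is NP-hard, and reference [9] gives online and fixed-parameter algorithms for it. The framework of Makarychev and Sviridenko [10] covers networks and general curves, and gives the ratio $2+\epsilon$ for quadratic costs. We know of no better published ratio for the network problem. For related objectives, reference [11] gives an approximation scheme with a constant number of time slots, and reference [12] gives quasi-polynomial schemes that use extra machine speed.

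This paper makes three contributions. First, we show that a group of electrically close EVs can compute a near-optimal joint response to a price in polynomial time. Second, we form the groups so that their equilibria are near-optimal, and obtain a ratio $1+\epsilon$ on every radial network. This result assumes quadratic losses, nonnegative non-EV demand, and curves with comparable rates and bounded variation. Third, we show that the problem is APX-hard on meshed networks.

The proofs use several known tools: greedy load balancing [13], shifting [14], randomly shifted dissections [15], linear grouping [16], and top-down rounding of linear programs indexed by root-to-node histories, as in [17]. The equilibrium bound extends [1, Theorem 4]. The main new ingredients are a way to merge EVs with different buses and windows into few clusters, and a way to count their sessions with $O(\log T)$ bits per history.

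Section II states the problem. Section III presents the algorithm and its guarantees. Section IV examines cases that delimit the result, and Section V concludes. Proofs are collected in the appendix.

## II. Problem Formulation

Consider a tree of buses rooted at a substation. The line or transformer feeding bus $x$ has resistance $R_x\ge0$. EV $n$ is located at bus $x_n$. We make the following assumptions, in which $V$ is a fixed constant.

**A1** The non-EV demand is nonnegative: $D_x\in\mathbb R_+^T$ for every bus $x$.

**A2** EV $n$ has a curve $\phi_n:\mathbb Z\to\mathbb R_+$ that vanishes outside $\{0,\dots,\ell_n-1\}$. It chooses a start $s_n$ in a nonempty integer interval $W_n\subseteq[1,T-\ell_n+1]$, called its *window*. It then occupies $I_n:=[s_n,s_n+\ell_n-1]$ and draws $r_n(t):=\phi_n(t-s_n)$.

**A3** In some common unit of power, every curve satisfies
$$\sum_t\phi_n(t)\ge\ell_n,\qquad \sum_{t\in\mathbb Z}|\phi_n(t+1)-\phi_n(t)|\le V .$$

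*Remark 1:* A common fixed rate, as in [1], gives $V=2$. Curves that ramp up and then taper satisfy A3 when the largest peak power is at most $V/2$ times the smallest mean power. Lengths, windows and resistances are unrestricted.

We use the standard quadratic approximation of resistive loss [5],
$$L(r):=\sum_xR_x\Big\|\sum_{y\in\mathrm{sub}(x)}D_y+\sum_{n:\,x_n\in\mathrm{sub}(x)}r_n\Big\|^2. \tag{1}$$
The **network discrete charging** (NDC) problem is
$$\mathbf{NDC}\ \begin{cases}\text{minimize}&L(r)\\ \text{subject to}&s_n\in W_n,\quad n=1,\dots,N.\end{cases}$$
Its optimal value is denoted by $L^*$. With a single line, (1) is the objective of [1]. Data are rational and profiles are listed slot by slot, so the input size is at least $T$.

Let $\rho(x)$ be the resistance of the path from the root to $x$. Let $\rho(x,y)$ be the value of $\rho$ at the lowest common ancestor of $x$ and $y$. A *pattern* $X$ assigns a profile $X_x$ to each bus, and we regard $r_n$ as a pattern located at $x_n$. Define
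$$[X,Y]:=\sum_{x,y}\rho(x,y)\langle X_x,Y_y\rangle,\qquad \|X\|_\rho^2:=[X,X].$$
Expanding the squares in (1) shows that this form is positive semidefinite and that $L(r)=\|D+\sum_nr_n\|_\rho^2$. We call $\sum_y\rho(x,y)X_y$ the *price* of $X$ at bus $x$.

## III. Algorithm

Fix an accuracy parameter $\eta$ such that $1/\eta\ge2$ is an integer. In this section, constants in $O(\cdot)$ depend only on $V$.

### A. Standard Instances and Bands

**Definition 1:** *An instance is standard if*

- *(S1) it has at most $SH$ distinct shapes $(\ell_n,\phi_n)$, where $S$ depends only on $\eta$ and $V$;*
- *(S2) $0\le\phi_n\le V$ and $\sum_t\phi_n(t)\ge\ell_n/2$ for all $n$;*
- *(S3) $\rho(y)>0$ and $\rho(y)\ge(1+\eta)\rho(x)$ whenever $y$ is a child of $x$.*

**Lemma 1:** *From an instance satisfying A1–A3, one can compute in polynomial time a standard instance with the same EVs and windows. For every choice of starts, the two losses agree up to a factor $1+O(\eta)$.*

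*Proof:* See Appendix B. □

From now on we work with the standard instance. EVs at the root cause no loss and are ignored. In the *greedy schedule* $r^0$, the EVs are added one at a time, each at the start that increases the loss least. Define the *weight* of EV $n$ as
$$w_n:=\Big[D+\sum_{n'}r^0_{n'},\ r_n^0\Big].$$

**Lemma 2:** *We have $\sum_nw_n\le6L^*$ and $\rho(x_n)\le4w_n/\ell_n$. Every set $A$ of EVs satisfies $\|\sum_{n\in A}r_n^0\|_\rho^2\le\sum_{n\in A}w_n$.*

*Proof:* See Appendix B. □

Thus a set of EVs of small total weight can be left out and given its greedy starts at the end. We therefore work with *partial schedules* $r$, in which a set $U(r)$ of EVs is unscheduled and has $r_n=0$.

Let $\Gamma:=\eta^{-6}$. Classify the EVs by $\lfloor\log_\Gamma(w_n/\ell_n)\rfloor$ modulo $1/\eta$, and leave out the class of least weight. The other EVs fall into *bands* $\mathcal B_b$, $b\in\mathbb Z$, with
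$$\theta_b\le w_n/\ell_n<\Theta_b\ \ (n\in\mathcal B_b),\qquad \Theta_b=\Gamma^{1/\eta-1}\theta_b,\qquad \theta_{b+1}=\Gamma\Theta_b .$$
For a partial schedule $r$ of $\mathcal B_b$ with pattern $X=\sum_nr_n$, define
$$\Phi_b(r):=2[D,X]+\|X\|_\rho^2+\sum_{n\in U(r)}\Big(\rho(x_n)\|\phi_n\|^2+\frac{\Theta_b\ell_n}{\eta}\Big).$$

### B. Information Flow Pattern

Fix a band $\mathcal B_b$ and a level $\sigma>0$.

**Definition 2:** *Let $o$ be a bus with $\rho(o)\ge\sigma$ whose parent has $\rho<\sigma$. The EVs of $\mathcal B_b$ in $\mathrm{sub}(o)$, if any, form a neighborhood with top bus $o$. Each EV of $\mathcal B_b$ with $\rho(x_n)<\sigma$ forms a neighborhood by itself.*

A neighborhood $G$ is affected by the others only through the price at one bus. It affects them only through its total profile $f_G:=\sum_{n\in G}r_n\in\mathbb R^T$. In each iteration, a coordinator sends out these prices. Each neighborhood then proposes a new partial schedule for its own EVs, in order to lower
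$$\Psi(r):=\Phi_b(r)+\sigma\sum_G\|f_G\|^2+\sigma\sum_{n\in U(r)}\|\phi_n\|^2 .$$

**Definition 3:** *A proposal of $G$ is accurate if it minimizes $\Psi$ to within $\eta\theta_b\ell(G)$ when the other neighborhoods are held fixed.*

### C. A Stochastic Algorithm

**Neighborhood Stochastic Charging (NSC) Algorithm:**

*Coordinator's algorithm:*

1. Compute the standard instance, the greedy schedule and the bands.
2. For each nonempty band and each $\sigma\in\{2^{-j}\eta\theta_b:j=1,\dots,1/\eta\}$, start with all EVs unscheduled and iterate as follows. Collect a proposal from every neighborhood. If some $G$ lowers $\Psi$ by at least $\eta\theta_b\ell(G)$, adopt one such proposal; otherwise stop. Among the $1/\eta$ outcomes for the band, retain one, $r^b$, with the least $\Phi_b$.
3. In each band, number the scheduled EVs by non-increasing length. Simultaneously unschedule every $n$ for which
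$$\sum_{n'\le n:\ I_{n'}\cap I_n\ne\emptyset}\rho(x_n,x_{n'})>\Theta_b/\eta. \tag{2}$$
4. Give every unscheduled EV its greedy start.

*Neighborhood's algorithm:*

1. Merge the EVs into clusters (Appendix C).
2. Solve a linear program and sample charging sessions from its solution (Appendix D).
3. Assign the sessions to the EVs at random (Appendix E).

**Theorem 1:** *For every band and level used by Algorithm NSC, a neighborhood can compute a proposal that is accurate with probability at least $1/2$. The running time is $T^{C(\eta,V)}$ times a fixed polynomial in the input size.*

*Proof:* See Appendices C–E. □

Theorem 1 is the main technical step. A dynamic program that repeatedly halves the horizon would have to count sessions for every shape, bus and scale of window. Its rounding errors would also accumulate over $\log T$ levels. We reduce the number of counts relevant at a typical time to $O(\log T)$. We then constrain only their conditional expectations, so that the errors form a martingale of small variance.

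Each proposal is computed several times independently and the best is used, which makes the failure probability exponentially small.

**Theorem 2:** *Each run of the iteration in step 2 stops within $C(\eta,V)NT$ iterations. If all proposals are accurate, then for every complete schedule $r^*$ of $\mathcal B_b$,*
$$\Phi_b(r^b)\le(1+4\eta)\Phi_b(r^*)+(V^2+2)\,\eta\,\theta_b\,\ell(\mathcal B_b).$$

*Proof:* See Appendix F. □

Combining the bands gives the main result.

**Theorem 3:** *Fix $V$ and $\epsilon>0$. There is an $\eta$ such that, on every instance of NDC satisfying A1–A3, Algorithm NSC returns a feasible schedule $r$, and*
$$L(r)\le(1+\epsilon)L^*$$
*with probability at least $1-2^{-N}$. The running time is $T^{C(\epsilon,V)}$ times a polynomial in the input size whose degree is an absolute constant.*

*Proof:* See Appendix G. □

*Remark 2:* Every EV starts in its original window and follows its original curve in full. The exponent $C(\epsilon,V)$ given by the proof is very large, so Theorem 3 determines the approximability of NDC but does not supply a practical implementation.

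## IV. Case Studies

We examine some explicit instances analytically.

### A. Equilibria of Individual EVs

Take one line of unit resistance, $D=0$, and three EVs of unit rate and length with windows $\{1\}$, $\{1,2\}$ and $\{2,3\}$. The starts $(1,1,2)$ have loss 5, and no single EV can lower it. The optimum is 3. Copies of this instance on separate lines give arbitrarily large fleets with the same ratio $5/3$. Hence the Nash property of [1, Theorem 3] alone does not imply near-optimality on a large network.

### B. Running Time and Meshed Networks

On a meshed resistive network, the loss is again $\|D+\sum_nr_n\|_\rho^2$, where the matrix $(\rho(x,y))$ is the inverse of the conductance Laplacian grounded at the substation.

**Proposition 1:** *Suppose that $D=0$ and that all EVs charge at the constant rate 1.*

*(a) On a single line, no deterministic algorithm achieves the ratio $1+\epsilon$ in time polynomial in the input size and $1/\epsilon$, unless P = NP.*

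*(b) On meshed networks, achieving the ratio $1+\epsilon_0$ is NP-hard for some constant $\epsilon_0>0$, even when $T=2$.*

*Proof:* See Appendix H. □

## V. Conclusions

We have shown that uninterrupted EV charging on a radial network admits a randomized polynomial-time approximation scheme for the quadratic loss. The result holds for nonnegative non-EV demand and for curves with comparable rates and bounded variation, including tapered curves. It needs no assumption on how many EVs share a line. The problem becomes APX-hard on meshed networks.

Hard voltage or capacity limits and unbounded ratios between charging rates are not covered. It also remains open whether the exponent of $T$ can be made independent of $\epsilon$.

## Appendix

### A. Preliminaries for the Maximal Function

For $g:\mathbb Z\to\mathbb R_+$, let $\mathsf Mg(t)$ be the supremum of the averages of $g$ over intervals containing $t$. The Hardy–Littlewood theorem [18] states that $\mathsf M$ is bounded on $\ell^p(\mathbb Z)$ for every $p>1$. We use it through a standard duality argument.

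**Lemma 3:** *Let $r_n,e_n\ge0$ be supported in an interval $I_n$, with $\sum_tr_n(t)\ge|I_n|/6$ and $\sum_te_n(t)^4\le\alpha^4|I_n|$. Then $\|\sum_ne_n\|\le C\alpha\|\sum_nr_n\|$ for an absolute constant $C$. The same holds for $\|\cdot\|_\rho$ if $e_n$ and $r_n$ are located at the same bus.*

*Proof:* Let $g\ge0$ and $\tilde g:=(\mathsf M(g^{4/3}))^{3/4}$. By Hölder's inequality,
$$\langle g,e_n\rangle\le\alpha|I_n|\min_{I_n}\tilde g\le6\alpha\langle\tilde g,r_n\rangle .$$
The case $p=3/2$ bounds $\|\tilde g\|$ by a constant times $\|g\|$. Sum over $n$ and take $g=\sum_ne_n$. For $\|\cdot\|_\rho$, apply the result on each line. □

### B. Proofs of Lemmas 1 and 2

*Lemma 1.* Round each positive $\rho(x)$ up to a power of $1+\eta$, and contract the lines whose resistance is now zero. All terms $\rho(x,y)\langle X_x,X_y\rangle$ of the loss are nonnegative, so the loss changes by a factor in $[1,1+\eta]$. This gives (S3).

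Let $\kappa:=\lceil(V+1)^4/\eta^4\rceil$. For a curve $\phi$ of length $\ell$, let $q$ be the largest power of two not exceeding $\max(1,\ell/\kappa)$. Keep the first $\lfloor\ell/q\rfloor<2\kappa$ blocks of $q$ slots. On each block, replace $\phi$ by its minimum, rounded down to a multiple of $1/\kappa$. There are at most $H$ values of $q$, so (S1) holds.

The removed part $e$ satisfies $0\le e\le V$ and
$$\sum_te(t)\le(q-1)V+\ell/\kappa\le(V+1)\ell/\kappa .$$
Hence the rounded curve has sum at least $\ell/2$, which gives (S2), and $\sum_te(t)^4\le\eta^4\ell$. By Lemma 3, restoring the removed parts increases the square root of the loss by a factor at most $1+O(\eta)$. □

*Lemma 2.* Let $Y:=D+\sum_nr_n^0$, and let $X^*=\sum_nr_n^*$ be optimal. When EV $n$ is added, the loss increases by at most $2[Y,r_n^*]+\|r_n^*\|_\rho^2$. Therefore
$$\|Y\|_\rho^2\le\|D\|_\rho^2+2[Y,X^*]+\|X^*\|_\rho^2\le L^*+2\|Y\|_\rho\sqrt{L^*}.$$
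It follows that $\sum_nw_n\le\|Y\|_\rho^2\le(1+\sqrt2)^2L^*\le6L^*$. By (S2), $w_n\ge\rho(x_n)\|\phi_n\|^2\ge\rho(x_n)\ell_n/4$. The last claim follows from $0\le\sum_{n\in A}r_n^0\le Y$. □

### C. Constructing Clusters

A neighborhood with one EV is solved by enumeration. Consider any other neighborhood $G$, with top bus $o$. Scale resistances so that $\Theta_b=1$, and put $\nu:=\ell(G)$. Let $\gamma\le1/2$ be a power of two, to be chosen in Appendix E.

In Appendices C–E, constants in $O(\cdot)$ may depend on $\eta$ and $V$ but **not on $\gamma$**. Constants in $O_\gamma(\cdot)$ may also depend on $\gamma$.

Let $P_x$ be the price at $x$ of $D$ plus the other neighborhoods of the band, and let $k(x,y):=\rho(x,y)+\sigma$. As a function of the partial schedule of $G$, $\Psi$ equals a constant plus
$$J(r):=\sum_{n\ne n'}k(x_n,x_{n'})\langle r_n,r_{n'}\rangle+2\sum_n\langle P_{x_n},r_n\rangle+\ell(U(r))/\eta. \tag{3}$$
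Its minimum $J^*$ is at most $\nu/\eta$.

We use only the buses on the paths from $o$ to the EVs of $G$. They satisfy $\sigma\le\rho\le4$, where $1/\sigma=O(1)$. Hence $\sigma\le k\le5$, and by (S3) their depth below $o$ is at most some $h=O(1)$. Replacing a bus by an ancestor increases neither $k$ nor $P$.

Let $\bar D_y$ be the total non-EV demand in $\mathrm{sub}(y)$. The other neighborhoods lie outside $\mathrm{sub}(o)$. So, with $y$ ranging over the children of $x$,
$$P_z-P_x\le4\bar D_y\ \ \text{for }z\in\mathrm{sub}(y),\qquad P_x\ge\sigma\sum_y\bar D_y. \tag{4}$$

**Step 1: shortening the horizon.** Take the EVs in order of non-increasing length. Each makes up to $1/\gamma$ successive picks. A pick is a feasible charging interval, disjoint from all earlier picks of all EVs, that minimizes $\langle P_{x_n},r_n\rangle$. The EV stops early only if no such interval exists. Let $\Omega$ be the set of slots covered by the intervals $3I$, over all picks $I$. Then $|\Omega|\le3\nu/\gamma$.

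Consider an EV whose interval in a minimizer of $J$ is not inside $\Omega$. This interval misses every pick made up to the end of that EV's turn, since those picks are at least as long. So the EV made $1/\gamma$ picks, none with a larger linear cost.

Move every such EV to a uniformly random pick of its own. The moved EVs do not overlap, and their expected total profile is at most $\gamma V$ in every slot. The expected increase of $J$ is thus at most $10\gamma V^2\nu$. Hence some partial schedule $r^1$ inside $\Omega$ has $J(r^1)\le J^*+O(\gamma\nu)$.

Renumber the slots of $\Omega$ consecutively and replace $W_n$ by $W_n\cap\Omega$, which is again an interval. It is nonempty, because EV $n$ either made a pick or has all its feasible intervals inside $\Omega$.

**Step 2: a shifted grid.** Write $a^+$ for the least power of two that is at least $a/\gamma$. Shift the slot numbers by an offset in $\{0,\dots,T^+-1\}$. The *cells* are the dyadic integer subintervals of the *top cell* $[0,8T^+)$.

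A *session* is a shape together with a start. A session of length $\ell$ is *housed* at the cell of length $\ell^+$ containing its start. It is *legal* if its original interval lies in $\Omega$ and its renumbered interval lies in that cell.

Discard EV $n$ if $W_n$ is not inside one cell of length $\max(|W_n|,\ell_n)^+$. For a uniformly random offset, each EV is discarded with probability at most $\gamma$, and each session of $r^1$ is illegal with probability at most $\gamma$. Fix an offset for which the affected EVs have total length at most $2\gamma\nu$; the algorithm tries all offsets. Unscheduling these EVs gives a legal partial schedule $r^2$ with $J(r^2)\le J^*+O(\gamma\nu)$.

A *cluster* $c$ will consist of a shape of length $\ell_c$, a bus $x_c$, a window $W_c$, a *home* cell $v_c$, and masses $z_{nc}\ge0$. Put $z_c:=\sum_nz_{nc}$ and $m_c:=\lceil z_c\rceil$. Define
$$\mu_j:=\gamma^{5j+2}/H,\qquad j=0,\dots,h+1 .$$

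The next two steps treat each shape separately; let $\ell$ be its length. The *core* $Q_n$ of EV $n$ is a longest cell inside $W_n$, so $|W_n|<4|Q_n|$. A cell is *large* if its length is at least $\ell/\mu_{h+1}$.

An EV whose core is not large forms a *single* cluster of mass 1, with its own bus and window. Its home is the cell of length $\max(|W_n|,\ell)^+$ containing $W_n$.

**Step 3: moving rare EVs toward the top bus.** Treat the remaining EVs bus by bus, deepest first. Let $x$ have depth $j$ below $o$, and let $A_x$ be the set of those located at $x$ or promoted to $x$. Promote $n\in A_x$ to the parent of $x$ if
$$\sum_{n'\in A_x:\ Q_{n'}\supseteq Q_n}\frac{\ell}{|Q_{n'}|}\le\mu_j .$$
The other EVs of $A_x$ *settle* at $x$; let $E_x$ be the union of their cores. Then
$$\sum_{n\text{ promoted from }x}\frac{\ell\,\mathbf 1_{Q_n}}{|Q_n|}\le\mu_j\ \text{ pointwise},\qquad \mu_j|E_x|\le\ell|A_x|. \tag{5}$$
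For the first bound, consider the smallest promoted core containing a given slot. For the second, note that the same sum over all of $A_x$ exceeds $\mu_j$ on $E_x$.

EVs promoted from $o$ are discarded. By (5) and (S1), their total length is at most $SH\mu_0|\Omega|=O(\gamma\nu)$. Each EV belongs to at most $h+1$ of the sets $A_x$, so
$$\sum_{\text{shapes}}\sum_x\ell|A_x|=O(\nu). \tag{6}$$

**Step 4: merging windows.** Consider the EVs settled at a bus $x$ of depth $j$. Let $d(v)$ be the number with core $v$, and put $\tau(v):=\gamma\mu_j|v|/\ell$. Large cells have $\tau(v)\ge\gamma^{-4}$.

*Direct clusters.* If $d(v)\ge\tau(v)$, sort these EVs by the left ends of their windows. Cut the list into at most $1/\gamma$ blocks of size at most $2\gamma d(v)$, and move each left end to the largest one in its block. Do the same for right ends, using the smallest one in each block. At most $\gamma^{-2}$ distinct windows remain, and all contain $v$. Each window shared by at least $\gamma^3d(v)$ EVs gives a cluster in which those EVs have mass 1. The other EVs, at most $\gamma d(v)$ in number, are discarded.

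*Pooled clusters.* If $d(v)<\tau(v)$, each EV with core $v$ places mass 1 at $v$. Visit the large cells from the top down. If the total mass at $v$ is at least $\tau(v)$, all of it becomes a cluster with window $v$. Otherwise each EV's mass is split equally between the two children of $v$, or is lost if they are not large. A cell $v$ therefore inherits less than $\tau(v)$ from its parent. By (5), the total mass lost is at most $\gamma\mu_j|E_x|/\ell\le\gamma|A_x|$.

A direct or pooled cluster formed at $v$ has bus $x$. Its home is the cell of length $4|v|/\gamma$ containing $v$. Its mass satisfies
$$z_c\ge\gamma^4\mu_j|v|/\ell. \tag{7}$$

The clusters have three properties.

- **(C1)** If $z_{nc}>0$, then EV $n$ has the shape of $c$, $W_c\subseteq W_n$ and $x_n\in\mathrm{sub}(x_c)$. Moreover, $\sum_cz_{nc}\le1$ and $\sum_n\ell_n(1-\sum_cz_{nc})=O(\gamma\nu)$.
- **(C2)** For each child $y$ of $x_c$, $\sum_{n:\,x_n\in\mathrm{sub}(y)}z_{nc}\le\gamma z_c$.
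- **(C3)** The home $v_c$ contains $W_c$, has length at least $\ell_c^+$, and is not the top cell. Moreover, $\sum_c|v_c|=O_\gamma(H\nu)$.

Property (C1) follows from the construction and (6).

For (C2), the sum is zero for a single cluster. In a cluster formed at $v$, each member has $Q_n\supseteq v$ and $z_{nc}=|v|/|Q_n|$. The members located in $\mathrm{sub}(y)$ were promoted from $y$. By (5), their mass is at most $\mu_{j+1}|v|/\ell$, which is at most $\gamma z_c$ by (7).

For (C3), the containment follows from Step 2. The bound $|v_c|=O_\gamma(H\ell_cz_c)$ follows from (7) or, for single clusters, from the core not being large. Finally, $\sum_c\ell_cz_c\le\nu$.

A *booking* is a finite multiset of legal sessions. Each session belongs to a cluster $c$, has the shape of $c$, and starts in $W_c$. Let $K_c$ be the number of sessions of $c$. The cost $\hat J$ of a booking consists of the first two terms of (3), with each session treated as an EV at $x_c$, plus the penalty $\sum_c\ell_c\max(m_c-K_c,0)/\eta$.

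**Lemma 4:** *Some booking has $K_c\le m_c$ for all $c$, total session length at most $\nu$, and $\hat J\le J^*+O(\gamma\nu)$.*

*Proof:* Single clusters keep their sessions from $r^2$. Fix a shape and a bus $x$, and consider the EVs settled at $x$ and their clusters. We claim that for every set $Z$ of slots,
$$\sum_{c:\,W_c\subseteq Z}m_c\le\#\{n:W_n\subseteq Z\}+18\gamma|A_x|. \tag{8}$$

First consider direct clusters formed at $v$. A new window inside $Z$ lies in the maximal interval of $Z$ containing $v$. The EVs whose left end was moved across the left end of this interval lie in one block, and likewise on the right. So direct clusters contribute an excess of at most $4\gamma d(v)$ for each $v$, and at most $4\gamma|A_x|$ in all.

Next, every pooled window inside $Z$ lies in a maximal cell $q$ of $Z\cap E_x$. The pooled mass in $q$ is either inherited by $q$, which accounts for less than $\tau(q)$, or comes from EVs with core inside $q$. If such an EV has $W_n\not\subseteq q$, its core is among the first three or last three cells of that length in $q$. Each such core $v$ has $d(v)<\tau(v)$, so there are at most $6\tau(q)\sum_{i\ge0}2^{-i}=12\tau(q)$ of these EVs. By (5), the total excess is at most $13\sum_q\tau(q)\le13\gamma|A_x|$.

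Finally, pooled masses are at least $\gamma^{-4}$, so rounding them up adds at most $\gamma|A_x|$. This proves (8).

Give cluster $c$ a total of $m_c$ tickets. Match the tickets to the sessions that the settled EVs have in $r^2$, allowing a ticket of $c$ to take any session that starts in $W_c$. By (8) and the deficiency form of Hall's theorem, the number of unmatched tickets is at most $18\gamma|A_x|$ plus the number of these EVs that $r^2$ leaves unscheduled.

Book the matched sessions. Each has moved to an ancestor of its bus or stayed there, so the first two terms of (3) do not increase. By (6), the penalty increases by $O(\gamma\nu)$. □

### D. Sampling a Booking

**Lemma 5:** *In time $T^{O_\gamma(1)}$ times a fixed polynomial in the input size, one can sample a booking with $\mathbb E\hat J\le J^*+O(\gamma\nu)$.*

*Proof:* For a cell $u\subseteq v_c$, define its *age* $a:=\log_2(|v_c|/|u|)$ and the step size
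$$g_{c,u}:=\gamma^2m_c/(a+1)^2 .$$
Let $K_c(u)$ count the sessions of $c$ housed at $u$ or below it. By (C3), $K_c(v_c)=K_c$.

*Histories.* A *move* at a cell $u$ specifies a multiset of cluster sessions that are legal and housed at $u$. It also specifies an integer *label* $\lambda_{c,u'}\ge0$ for each child $u'$ of $u$ and each $c$ with $v_c\supseteq u'$. Labels of age 0 must be at most $\gamma^{-2}$. A move is *null* if it has no sessions and all its labels are zero.

A *history* at $u$ is a sequence of moves at the cells on the path from the top cell to $u$. Its *size* is
$$\#\{c:v_c\text{ is a child of a cell on the path}\}+\sum_{\text{labels}}(a+1)\lambda+H\cdot\#\{\text{sessions}\}.$$
Let $B=O_\gamma(1)$ be an integer chosen below. A history is *admissible* if all its moves are null, or if its prefix ending at the last non-null move has size at most $BH$. Prefixes of admissible histories are admissible.

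To count admissible histories, fix $u$ and the cell of the last non-null move. At most $BH$ clusters are involved, each with at most two labels of any given age. The number of label vectors is therefore at most
$$2^{BH}\sum_{\lambda}2^{-\sum(a+1)\lambda}\le2^{BH}\prod_{i\ge1}(1-2^{-i})^{-2BH}\le32^{BH}.$$
There are at most $B$ sessions, which gives at most $(1+BHT)^B$ choices. So there are $T^{O_\gamma(1)}$ admissible histories, and they can be listed within the stated time.

*The linear program.* Introduce a variable $y(\omega)\ge0$ for each admissible history $\omega$. Let $Y_c(\omega)$ be the sum, over all histories $\omega'$ equal to or extending $\omega$, of $y(\omega')$ times the number of sessions of $c$ in the last move of $\omega'$. The constraints are as follows.

1. The variables of the histories at the top cell sum to 1.
2. For each history $\omega$ at $u$ and each child $u'$ of $u$, the variables of the extensions of $\omega$ to $u'$ sum to $y(\omega)$.
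3. For each history $\omega$ at $u$ and each $c$ with $v_c\supseteq u$,
$$\lambda_{c,u}\,g_{c,u}\,y(\omega)\le Y_c(\omega)\le(\lambda_{c,u}+1)\,g_{c,u}\,y(\omega). \tag{9}$$
Here $\lambda_{c,u}$ is read from the move at the *parent* of $u$.

Minimize $\sum_\omega y(\omega)\,\mathrm{cost}(\omega)$. For a history $\omega$ at $u$, $\mathrm{cost}(\omega)$ is the sum of:

- the linear terms of the sessions in the last move;
- their pair terms with each other and with the sessions of earlier moves;
- $\ell_c(m_c-\lambda_{c,v_c}g_{c,v_c})/\eta$ for each $c$ whose home is a child of $u$.

Overlapping legal sessions are housed at nested cells. Hence every pair term of a booking is counted exactly once.

*The value of the program.* Take the booking of Lemma 4, with labels $\lambda_{c,u}=\lfloor K_c(u)/g_{c,u}\rfloor$. It defines one history at each cell. For each $c$, the labels of age $a$ sum to at most $(a+1)^2\gamma^{-2}$. By (C3), the sizes of the histories at all cells of length 1 sum to at most
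$$\sum_c2|v_c|\Big(1+\gamma^{-2}\sum_{a\ge0}(a+1)^32^{-a}\Big)+\frac{2H\nu}{\gamma}=O_\gamma(H\nu).$$
Call a cell *bad* if its history has size greater than $BH$. Subcells of bad cells are bad. For a suitable $B=O_\gamma(1)$, the bad cells therefore cover at most $\gamma^2\nu$ slots.

Let $f$ be the total profile of the booking. Since $k\ge\sigma$, we have $\|f\|^2\le\hat J/\sigma+V^2\nu=O(\nu)$. By Lemma 3, the sum of the indicator functions of the session intervals has norm $O(\sqrt\nu)$. By the Cauchy–Schwarz inequality, the sessions housed at bad cells have total length $O(\gamma\nu)$.

Delete these sessions and recompute the labels. No label increases, and every move at a bad cell becomes null. All histories are now admissible, so they give a feasible 0–1 solution. Deletion increases the penalty by $O(\gamma\nu)$, and rounding $K_c$ down to a multiple of $g_{c,v_c}$ adds $O(\gamma^2\nu)$. The value of the program is thus at most $J^*+O(\gamma\nu)$.

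*Sampling.* Take an optimal $y$ and sample moves from the top down. Given the history $\omega$ at a cell, extend it to each child independently, choosing $\omega'$ with probability $y(\omega')/y(\omega)$. Each history $\omega$ occurs with probability $y(\omega)$. So the expected linear and pair terms equal those in the program.

It remains to bound the penalty. Fix $c$ and condition on the history at the parent of $v_c$. By (9),
$$\lambda_{c,v_c}g_{c,v_c}\le\mathbb EK_c\le2m_c .$$
Reveal the moves inside $v_c$ one at a time, parents first, and consider the martingale of conditional expectations of $K_c$. Let $\xi_u:=Y_c(\omega)/y(\omega)$, where $\omega$ is the sampled history at $u$. This is the conditional expectation of $K_c(u)$ given $\omega$. Disjoint subtrees are conditionally independent, so the martingale increment at $u$ is $\xi_u-\mathbb E[\xi_u\mid\text{past}]$.

By (9), $\xi_u$ lies in a nonnegative interval of length $g_{c,u}$ that is determined by the past. Its conditional variance is therefore at most $g_{c,u}\mathbb E[\xi_u\mid\text{past}]$. Over the cells of any one age, $\sum_u\mathbb E\xi_u\le\mathbb EK_c\le2m_c$. Hence
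$$\operatorname{Var}K_c\le\sum_{a\ge0}\frac{\gamma^2m_c}{(a+1)^2}\cdot2m_c\le4\gamma^2m_c^2 .$$
It follows that
$$\mathbb E\max(m_c-K_c,0)\le m_c-\lambda_{c,v_c}g_{c,v_c}+2\gamma m_c .$$
Since $\sum_c\ell_cm_c\le2\nu$, the expected penalty exceeds the one in the program by $O(\gamma\nu)$. □

### E. Proof of Theorem 1

Fix a booking. Each EV $n$ independently joins cluster $c$ with probability $z_{nc}$, and joins no cluster with the remaining probability. Cluster $c$ has $m_c$ tickets, of which $\min(K_c,m_c)$ carry distinct booked sessions of $c$.

Independently in each cluster, choose a uniformly random maximum matching between its EVs and its tickets. An EV whose ticket carries a session takes that session, which is feasible by (C1). All other EVs are unscheduled. We bound the three terms of (3).

*Penalty.* Let $N_c$ be the number of EVs that join $c$. At most $\max(N_c-m_c,0)+\max(m_c-K_c,0)$ of them are unscheduled. The first term is zero for single and direct clusters. For pooled clusters, its expectation is at most $\sqrt{z_c}\le\gamma z_c$. With (C1), the expected penalty exceeds that of the booking by $O(\gamma\nu)$.

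*Linear terms.* A given session of $c$ goes to EV $n$ with probability at most $z_{nc}/m_c$. By (C2), it goes into the subtree of a given child of $x_c$ with probability at most $\gamma$. By (4), its expected price is at most $(1+4\gamma/\sigma)P_{x_c}$.

*Pair terms.* Consider two distinct sessions, of clusters $c$ and $c'$. They go to given distinct EVs $n,n'$ with probability at most $2z_{nc}z_{n'c'}/(m_cm_{c'})$; the factor 2 covers the case $c=c'$. We bound the probability that $k(x_n,x_{n'})>k(x_c,x_{c'})$.

- If neither of $x_c,x_{c'}$ lies in the subtree of the other, the lowest common ancestor is unchanged, and the probability is zero.
- If $x_{c'}\in\mathrm{sub}(y)$ for a child $y$ of $x_c$, an increase requires $x_n\in\mathrm{sub}(y)$. This has probability at most $\gamma$. The reverse case is symmetric.
- If $x_c=x_{c'}$, both EVs must lie in the subtree of the same child. By (C2), this has probability at most $2\gamma$.

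The expected coefficient is thus at most $k(x_c,x_{c'})+10\gamma\le(1+10\gamma/\sigma)k(x_c,x_{c'})$.

Altogether, $\mathbb EJ\le(1+O(\gamma))\hat J+O(\gamma\nu)$. Lemma 5 and $J^*\le\nu/\eta$ now give $\mathbb EJ\le J^*+O(\gamma\nu)$. Taking the best result over all offsets preserves this bound.

Choose $\gamma=\gamma(\eta,V)$ so that the expected excess is at most $\frac12\eta\Gamma^{1-1/\eta}\nu=\frac12\eta\theta_b\ell(G)$. Since $J\ge J^*$, Markov's inequality completes the proof. □

### F. Proof of Theorem 2

Initially $\Psi\le(5V^2+1/\eta)\Theta_bNT$, and $\Psi$ is always nonnegative. Each adopted proposal lowers it by at least $\eta\theta_b$. This bounds the number of iterations.

Fix $\sigma$ and let $r$ be the outcome. Let $r^{(G)}$ be obtained from $r$ by switching neighborhood $G$ to $r^*$. Accuracy and the stopping rule give
$$\Psi(r^{(G)})-\Psi(r)\ge-2\eta\theta_b\ell(G).$$
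Let $\Delta_G:=\sum_{n\in G}(r_n^*-r_n)$, viewed as a pattern. Different neighborhoods interact only through the bilinear form, so
$$\Psi(r^*)-\Psi(r)=\sum_G\big(\Psi(r^{(G)})-\Psi(r)\big)+\sum_{G\ne G'}[\Delta_G,\Delta_{G'}].$$

The kernel $\min(\rho(x,y),\sigma)$ is positive semidefinite, because it comes from the same tree with smaller resistances. It equals $\rho$ between different neighborhoods. Within one neighborhood it is a constant not exceeding $\sigma$. Therefore
$$\sum_{G\ne G'}[\Delta_G,\Delta_{G'}]\ge-\sigma\sum_G\|f_G^*-f_G\|^2\ge-\sigma\sum_G\big(\|f_G^*\|^2+\|f_G\|^2\big),$$
where the last step uses $f_G,f_G^*\ge0$. Substituting the definition of $\Psi$ yields
$$\Phi_b(r)\le\Phi_b(r^*)+2\sigma\sum_G\|f_G^*\|^2+2\eta\theta_b\ell(\mathcal B_b). \tag{10}$$

The EVs with $\rho(x_n)<\sigma$ contribute at most $\eta\theta_bV^2\ell(\mathcal B_b)$ to the middle term. The others contribute
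$$2\sigma\sum_{n,n':\ \rho(x_n,x_{n'})\ge\sigma}\langle r_n^*,r_{n'}^*\rangle .$$
The levels $\sigma$ not exceeding $\rho(x_n,x_{n'})$ sum to at most $2\rho(x_n,x_{n'})$. So the last expression, summed over all $1/\eta$ levels, is at most $4\|\sum_nr_n^*\|_\rho^2\le4\Phi_b(r^*)$. At some level it is at most $4\eta\Phi_b(r^*)$, and (10) gives the theorem. □

### G. Proof of Theorem 3

In this appendix, constants in $O(\cdot)$ again depend only on $V$. By Theorem 2, the number of proposals is at most $C(\eta,V)$ times a fixed polynomial. Repeat each proposal $N+\lceil\log_2p\rceil$ times, where $p$ is this bound. Then all proposals are accurate with probability at least $1-2^{-N}$, and Theorem 1 gives the running time.

Assume that all proposals are accurate, and let $r^*$ be optimal. Nonnegativity gives $\|D\|_\rho^2+\sum_b\Phi_b(r^*)\le L^*$, and Lemma 2 gives $\sum_b\theta_b\ell(\mathcal B_b)\le6L^*$. By Theorem 2,
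$$\|D\|_\rho^2+\sum_b\Phi_b(r^b)\le(1+O(\eta))L^*. \tag{11}$$

*Unscheduled EVs.* The class left out of the bands has weight at most $6\eta L^*$. By (11), the EVs left unscheduled in step 2 have weight at most $\sum_b\Theta_b\ell(U(r^b))=O(\eta)L^*$.

Suppose that $n$ is removed in step 3. Every $n'$ in (2) satisfies $I_n\subseteq3I_{n'}$, so
$$\Theta_b\ell_n/\eta\le\sum_{n'}\rho(x_n,x_{n'})\langle\mathbf 1_{3I_n},\mathbf 1_{3I_{n'}}\rangle ,$$
where the sum is over the EVs scheduled in $r^b$. Sum over the removed $n$ and apply Lemma 3 to the intervals $3I_n$. The weight removed from the band is $O(\eta)\Phi_b(r^b)$. Thus all unscheduled EVs together have weight $O(\eta)L^*$.

*Interaction between bands.* Let $X_b$ be the pattern of band $b$ after step 3, and fix $\zeta>0$. Write $X_b=X'+X''$, where $X''$ contains the values $r_n(t)$ for which the price of $X_b$ at bus $x_n$ and slot $t$ exceeds $\zeta$. The entries of $X''$ sum to at most $\|X_b\|_\rho^2/\zeta$.

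Expand $\|X''\|_\rho^2$ and charge each pair of EVs to the later one in the numbering of step 3. Inequality (2) fails for every remaining EV, and all rates are at most $V$. Hence
$$\|X''\|_\rho^2\le\frac{2V\Theta_b}{\eta}\cdot\frac{\|X_b\|_\rho^2}{\zeta}.$$

The price of $X'$ is at most $\zeta$ at every bus $y$ and slot $t$. To see this, take the EV $n$ that maximizes $\rho(y,x_n)$ among those contributing to $X'$ at $t$. Every other such $n'$ satisfies $\rho(y,x_{n'})\le\rho(x_n,x_{n'})$, because the network is a tree. So the price of $X'$ at $y$ is at most its price at $x_n$, which is at most $\zeta$.

For $b'>b$, put $Q:=\theta_{b'}/\Theta_b\ge\eta^{-6(b'-b)}$ and $\zeta:=\Theta_bQ^{2/3}$. Then
$$\begin{aligned}[X_b,X_{b'}]&\le\zeta V\ell(\mathcal B_{b'})+\|X''\|_\rho\|X_{b'}\|_\rho\\&\le\eta^{2(b'-b)}\Big(V\theta_{b'}\ell(\mathcal B_{b'})+\sqrt{2V/\eta}\,\|X_b\|_\rho\|X_{b'}\|_\rho\Big).\end{aligned}$$
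By (11), $\sum_b\|X_b\|_\rho^2=O(L^*)$. Summing the geometric series gives $\sum_{b<b'}[X_b,X_{b'}]=O(\eta)L^*$. Using (11) again,
$$\Big\|D+\sum_bX_b\Big\|_\rho^2\le(1+O(\eta))L^* .$$

By Lemma 2, step 4 adds a pattern of norm $O(\sqrt{\eta L^*})$. The final loss is therefore at most $(1+O(\sqrt\eta))L^*$. Lemma 1 transfers this bound to the original instance. A sufficiently small $\eta=\eta(\epsilon,V)$ proves the theorem. □

### H. Proof of Proposition 1

(a) We use the usual reduction from packing, as in [8]. Take an instance of the strongly NP-hard 3-Partition problem, with $3m$ integers in $(T/4,T/2)$ that sum to $mT$. Use them as charging lengths, allow every start that fits in the horizon, and give the line unit resistance.

The loss is an integer of at least $m^2T$, with equality exactly when the load is $m$ in every slot. Intervals with overlap at most $m$ can be split into $m$ disjoint families. So equality is attainable exactly when the partition exists. Taking $\epsilon=1/(2m^2T)$ would decide the instance.

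(b) Take a cubic graph on $N$ vertices, with Laplacian $\mathcal L$. Make each vertex a bus joined to the substation by conductance 1, and each edge a line of conductance $\beta$. The matrix $\rho$ is then $(I+\beta\mathcal L)^{-1}$. Place at each bus one EV of length 1 with window $\{1,2\}$.

A schedule is a vector $\chi\in\{\pm1\}^N$, with loss $\frac12(N+\chi^{\mathsf T}\rho\chi)\le N$. The eigenvalues of $\mathcal L$ lie in $[0,6]$, and $\chi^{\mathsf T}\mathcal L\chi=4\,\mathrm{cut}(\chi)$. Therefore
$$0\le L(\chi)-\big(N-2\beta\,\mathrm{cut}(\chi)\big)\le18\beta^2N .$$
A schedule within the ratio $1+\beta^2$ gives a cut within $9.5\beta N$ of the maximum. The maximum cut is at least $3N/4$, so this is a $(1-13\beta)$-approximation. Approximating maximum cut on cubic graphs within some constant factor is NP-hard [19]. A sufficiently small fixed $\beta$ gives the claim, with $\epsilon_0=\beta^2$. □
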